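# Evenly Spread Unreliable Workers Are Minimax Optimal, up to a Polynomial Factor, in Analog Lagrange Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Analog Lagrange Coded Computing (ALCC), $N$ workers return noisy values of a polynomial of degree less than $K$ at the $N$-th roots of unity. Borah and Harshan observed that a master which knows $\tau<K$ of its workers to be reliable can choose which roots go to the others. We determine what this choice is worth. Our criterion is the worst-case amplification of bounded precision noise when the best decoder recovers the polynomial against $A\le (N-K)/2$ colluding Byzantine workers, with no stragglers. We prove that spreading the unreliable workers evenly is optimal among all assignments up to a factor $(2A)^{O(1)}$. Up to such a factor, the optimal amplification is

$$\sqrt{\frac{N}{N-K}}\ \exp\int_{-A+1/2}^{A-1/2}\log\cot\frac{\pi(N-K+2x)}{4(N-\tau)}\,dx .$$

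A contiguous assignment gains at most a factor $(2A)^{O(1)}$ from the reliable workers. When $A$, $\tau$ and $K-\tau$ are proportional to $N$, a random assignment known to the attacker typically loses a factor $e^{\Omega(\sqrt N)}$. The main step is a bound on the worst-conditioned submatrix of a Vandermonde matrix, valid for every set of nodes on the unit circle.

## I. Introduction

Coded computing lets a master evaluate a polynomial function of its data on workers that it does not fully trust. ALCC [1] does this in floating-point arithmetic, with roots of unity as evaluation points. Borah and Harshan [2] noted that the responses form codewords of an $(N,K)$ Discrete Fourier Transform (DFT) code. In exact arithmetic, $A$ Byzantine workers can therefore be corrected whenever $2A\le N-K$.

With finite precision, the positions of the Byzantine workers also matter. Workers at neighbouring roots of unity can hide errors that are exponentially larger than the precision noise. The framework of [2] gives the master some control over these positions. A trust profile marks $\tau<K$ workers as reliable, and the master chooses the evaluation points of the other $\mu=N-\tau$.

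### A. Motivation

In [2], these points are chosen by minimizing a surrogate for the average localization error of one decoder over all $\binom N\mu$ subsets. This leaves a more basic question: *how much accuracy can reliable workers buy?*

In exact arithmetic they buy nothing. Any $N-K+1\le\mu$ unreliable positions support a codeword, so $2A\le N-K$ remains necessary. Their value is purely numerical, and we ask three questions about it. (i) What is the least noise amplification over all assignments and all decoders? (ii) Does an explicit assignment come close to it? (iii) How much do contiguous and random assignments lose?

### B. Contributions

All results on ALCC concern the worst-case model of Section II, with $\tau<K$, $2A\le N-K$ and no stragglers.

1) We prove a lower bound on the amplification of every assignment (Theorem 1). This is the main result. Its proof assumes no separation or regularity of the points.

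2) We show that an even assignment meets this bound up to a factor $(2A)^{O(1)}$ that does not depend on $N$, $K$ or $\tau$ (Theorems 2 and 3). The assignment depends only on $N$ and $\tau$ and needs no search.

3) We deduce that, among all sets of $\mu$ nodes on the unit circle, the regular polygon maximizes the worst smallest singular value of the Vandermonde submatrices with a given number of nodes. This holds up to a factor polynomial in that number (Corollary 1).

4) We show that a contiguous assignment gains at most a polynomial factor from the trust profile (Corollary 2). When $A$ and $K-\tau$ are proportional to $N$, we bound the loss of any assignment from below (Theorem 4) and apply this to random assignments (Corollary 3).

### C. Novelty

The assignment problem was introduced in [2]. It was studied for Chebyshev nodes in [3], again through a surrogate, with exhaustive and greedy search. Neither paper bounds the accuracy that every assignment and decoder can reach.

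The closest optimality theorem we know is due to Alexeev, Cahill and Mixon [4, Theorem 3]. It shows that equally spaced nodes minimize the coherence of a Vandermonde frame on the circle when the redundancy is at least two. Coherence describes pairs of nodes, which corresponds to $A=1$.

Much more is known for fixed node sets. Ramamoorthy and Tang [5] bounded the condition numbers that roots of unity give in coded computing. Moitra [6] and Barnett [7] proved exponential ill-conditioning for contiguous Fourier submatrices. Shah and Urschel [8] found the exact rate for square ones and proved it extremal among separated nodes. Their result gives our upper bound when $2A=N-K$ and $\mu$ divides $N$. For very rectangular matrices, our exponent reduces to Slepian's rate for the prolate matrix [9]. Table I summarizes the comparison.

**Table I.** Closest earlier results.

| Work | Compares all node sets | Coalition size | Guarantee |
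|---|---|---|---|
| [2], [3] | by numerical search | any | surrogate objective |
| [4] | yes | $A=1$ | exact, for redundancy at least two |
| [6], [7] | no | any | exponential lower bounds |
| [8] | no | $2A=N-K$ | exact rate |
| This work | yes | $2A\le N-K$ | tight up to $(2A)^{O(1)}$ |

Several tools are borrowed. Proposition 1 uses the two-point argument of optimal recovery [10] and the link between singular values and Lagrange polynomials, as in [8]. Working at an extremum of the node polynomial is a classical device for Lebesgue constants [11]. The measure in Appendix D is modelled on constrained equilibrium problems [12]. The even assignment is a maximally even set in the sense of [13].

## II. ALCC with Profiled Worker Nodes

We write $\mathbb T$ for the unit circle, $\lambda$ for normalized arc length and $\mathcal U_N$ for the $N$-th roots of unity. Norms of polynomials are taken on $\mathbb T$, so $\|\cdot\|_2$ is also the Euclidean norm of the coefficients. Logarithms are natural.

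### A. Encoding and Distribution of Shares

The master encodes its data in a matrix polynomial $l(z)$ and wants to apply a polynomial map $f$. The worker at $\alpha\in\mathcal U_N$ receives $l(\alpha)$ and should return $p(\alpha)$, where $p=f\circ l$. We regard $p$ as a polynomial of degree less than $K$ with coefficients in $\mathbb C^M$, where $M$ is the number of output entries.

An *assignment* is the set $\mathcal P\subseteq\mathcal U_N$ of the $\mu=N-\tau$ points given to unreliable workers. We assume $0\le\tau<K$ and $2\le 2A\le N-K$, and put

$$n=N-K,\qquad m=2A-1,\qquad\text{so that}\quad 1\le m<n<\mu .$$

### B. Computation at the Workers

The master receives

$$y_\alpha=p(\alpha)+q_\alpha+e_\alpha,\qquad \frac1N\sum_{\alpha\in\mathcal U_N}|q_\alpha|^2\le\varepsilon^2. \tag{1}$$

Here $q$ is precision noise. The Byzantine error $e$ is arbitrary but is supported on at most $A$ points of $\mathcal P$. Its support and values may depend on $\mathcal P$.

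### C. Function Reconstruction

A decoder is any map $y\mapsto\hat p$. It may depend on $\mathcal P$, $A$ and $\varepsilon$, and it may process the $M$ entries jointly. Its running time is unrestricted. The *amplification* of an assignment is

$$\Gamma(\mathcal P)=\inf_{\text{decoders}}\ \sup_{p,q,e}\ \frac{\|\hat p-p\|_2}{\varepsilon}.$$

The supremum includes all $p$ of degree less than $K$. Thus, like the decoders of [2], ours do not exploit the form of $f$. The outputs of ALCC are fixed linear functions of $p$, so upper bounds pass to them. Our lower bounds concern $p$ as a whole.

> **Problem 1.** Given $N,K,\tau,A$, minimize $\Gamma(\mathcal P)$ over all assignments $\mathcal P$.

We first turn this into a question about polynomials. For a set $Z\subset\mathbb T$ of $\mu$ points, define

$$\Lambda(Z)=\max_{\substack{z_0\in Z,\ S\subseteq Z\setminus\{z_0\}\\ |S|=m}}\ \min\big\{\sqrt n\,\|Q\|_2:\ \deg Q<n,\ Q(z_0)=1,\ Q|_S=0\big\}.$$

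This quantity is invariant under rotations. For $J\subseteq Z$ with $|J|=m+1$, let $V_J=(z^k)_{z\in J,\,0\le k<n}$, and let $\sigma(Z)=\min_J\sigma_{\min}(V_J)$. The coefficient vectors of the minimizing polynomials $Q$ are the columns of the pseudoinverses of the matrices $V_J$. Comparing column norms with the operator norm gives

$$\Lambda(Z)\le \frac{\sqrt n}{\sigma(Z)}\le\sqrt{m+1}\,\Lambda(Z). \tag{2}$$

**Proposition 1.** *For every assignment $\mathcal P$ and every $M$,*

$$\sqrt{N/n}\ \Lambda(\mathcal P)\le\Gamma(\mathcal P)\le2\sqrt{2A}\,\sqrt{N/n}\ \Lambda(\mathcal P).$$

*Proof.* See Appendix A, which also comments on Gaussian noise. ∎

## III. A Limit on Every Assignment of Shares

For integers $1\le m<n<\mu$, define

$$E_\mu(n,m)=\int_{(n-m)/2}^{(n+m)/2}\log\cot\frac{\pi x}{2\mu}\,dx. \tag{3}$$

The letter $C$ denotes absolute constants.

**Theorem 1.** *Let $1\le m<n<\mu$. Every set $Z\subset\mathbb T$ of $\mu$ points satisfies*

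$$\Lambda(Z)\ge(m+1)^{-C}\,e^{E_\mu(n,m)}.$$

*Proof.* See Appendices B and C. ∎

Some $m+1$ consecutive points of $Z$ always span an arc no longer than in the regular polygon. This is not enough, because the conditioning also depends on how the points lie within the arc.

The proof instead bounds $\log\Lambda(Z)$ from below by the sum of the $m$ largest values of a Green function $g$ on $Z$, minus a constant. That sum equals $\min_t[mt+\sum(g-t)_+]$. We therefore need one position for the pole of $g$ that works for all levels $t$.

Each function $(g-t)_+$ is a logarithmic potential. As a result, a single choice works: the node at which the derivative of $\prod_{\zeta\in Z}(z-\zeta)$ has the least modulus.

## IV. Even Assignment of Shares

**Definition 1.** A set of $\mu$ points of $\mathbb T$ is *balanced* if its points are at angular distance at least $\pi/\mu$ from each other, and $\mathbb T$ can be partitioned into $\mu$ equal arcs containing one point each.

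The regular $\mu$-gon is balanced. So is the *even assignment*

$$\mathcal P_{\rm ev}=\big\{e^{2\pi i\lfloor jN/\mu\rfloor/N}:\ 0\le j<\mu\big\}.$$

Indeed, its $j$-th angle lies in $(2\pi(j-1)/\mu,\,2\pi j/\mu]$, and its gaps are at least $2\pi\lfloor N/\mu\rfloor/N\ge\pi/\mu$.

**Theorem 2.** *Let $1\le m<n<\mu$. Every balanced set $Z$ of $\mu$ points satisfies*

$$\Lambda(Z)\le(m+1)^{C}\,e^{E_\mu(n,m)}.$$

*Proof.* See Appendix D. ∎

Proposition 1 and Theorems 1 and 2 together solve Problem 1 up to a polynomial factor.

**Theorem 3.** *Let $0\le\tau<K$ and $2\le2A\le N-K$, and put $E=E_{N-\tau}(N-K,2A-1)$. Then*

$$(2A)^{-C}\sqrt{\frac N{N-K}}\,e^{E}\ \le\ \min_{\mathcal P}\Gamma(\mathcal P)\ \le\ \Gamma(\mathcal P_{\rm ev})\ \le\ (2A)^{C}\sqrt{\frac N{N-K}}\,e^{E}.$$

The exponent is that of an $(N-\tau,K-\tau)$ system with no reliable workers. In the exponent, then, a reliable worker is worth exactly one step of shortening the code.

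By (2), the two theorems also give a statement about Vandermonde matrices.

**Corollary 1.** *Let $1\le m<n<\mu$. Every set $Z\subset\mathbb T$ of $\mu$ points satisfies $\sigma(Z)\le(m+1)^C\sigma(\mathcal U_\mu)$.*

**Example 1.** Let $K=N/2$ and $A=N/4$, so that the code works at its full correction capability. For large $N$, formula (3) gives $E\approx0.583N$ when $\tau=0$, and $E\approx0.404N$ when $\tau=N/4$.

Lemma 1 below gives $E\ge(2A-1)(K-\tau)/(N-\tau)$. Hence, when $A$ is proportional to $N$, no assignment has polynomial amplification unless $\tau\ge K-O(\log N)$.

## V. Discussion on Baseline Assignments

The baseline in [2] gives consecutive roots of unity to the unreliable workers. It has the same exponent as a system with no trust profile.

**Corollary 2.** *If $\mathcal P$ consists of consecutive $N$-th roots of unity, then $\Gamma(\mathcal P)$ is within a factor $(2A)^C$ of $\sqrt{N/n}\,e^{E_N(n,m)}$.*

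Much milder irregularity is also costly. We measure it by the polynomial that vanishes at the reliable points,

$$T_{\mathcal P}(z)=\prod_{\alpha\in\mathcal U_N\setminus\mathcal P}(z-\alpha).$$

**Theorem 4.** *For every $\delta>0$ there are $c_\delta,C_\delta>0$ with the following property. In the setting of Theorem 3, if $A\ge\delta N$ and $K-\tau\ge\delta N$, then every assignment satisfies*

$$\Gamma(\mathcal P)\ge N^{-C_\delta}\,\|T_{\mathcal P}\|_\infty^{c_\delta}\ \Gamma(\mathcal P_{\rm ev}).$$

**Corollary 3.** *Suppose also that $\tau\ge\delta N$, and let $\mathcal P$ be uniformly random. For every $\delta'>0$ there is $c=c(\delta,\delta')>0$ such that, for all large $N$,*

$$\Pr\big[\Gamma(\mathcal P)\ge e^{c\sqrt N}\,\Gamma(\mathcal P_{\rm ev})\big]\ge1-\delta'.$$

*Proofs.* See Appendix E. ∎

Corollary 3 also describes the identity mapping when the reliable workers occur at random indices. As throughout, the coalition is chosen after the assignment.

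## VI. Summary and Future Directions

We have found the worst-case value of a trust profile in ALCC up to a factor polynomial in the number of Byzantine workers, and shown that even spreading attains it.

The constant $C$ has not been optimized, and our results do not identify the exact minimizer for small systems. We do not know whether Corollary 1 holds with factor one. It would also be useful to allow reliable workers to straggle, and to let all $N$ evaluation points leave the roots of unity.

## Appendix

We abbreviate $\ell=\log(m+1)$ and $E=E_\mu(n,m)$. Implied constants are absolute, except in Appendix E.

### A. Proof of Proposition 1

Fix $J\subseteq\mathcal P$ with $|J|=2A$. In $\mathbb C^N$, let $\mathbf P$ be the orthogonal projection onto the DFT code and $\mathbf D$ the projection onto the coordinates in $J$.

The entries of $\mathbf I-\mathbf P$ are $N^{-1}\sum_{k=K}^{N-1}(\alpha\overline{\alpha'})^k$. Its $J\times J$ block is therefore unitarily similar to $V_JV_J^*/N$. Hence

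$$\min_{p\ne0}\frac{N^{-1}\sum_{\alpha\notin J}|p(\alpha)|^2}{\|p\|_2^2}=1-\|\mathbf D\mathbf P\|^2=1-\|\mathbf D\mathbf P\mathbf D\|=\frac{\sigma_{\min}(V_J)^2}{N}. \tag{4}$$

Summing over entries shows that the minimum is the same for every $M$. Put $\kappa=\sqrt N/\sigma(\mathcal P)$. By (2), it suffices to prove $\kappa\le\Gamma(\mathcal P)\le2\kappa$.

For the upper bound, let the decoder return any $\hat p$ consistent with (1). The true error support and the one that explains $\hat p$ lie in a common set $J$ of size $2A$. Outside $J$, the values of $\hat p-p$ are the difference of two admissible noise vectors. So (4) gives $\|\hat p-p\|_2\le2\kappa\varepsilon$.

For the lower bound, choose $J$ and $p$ with $N^{-1}\sum_{\alpha\notin J}|p(\alpha)|^2=\varepsilon^2$ and $\|p\|_2=\kappa\varepsilon$. Split $J$ into halves $J_1$ and $J_2$. Let $y$ equal $p$ on $J_1$, $-p$ on $J_2$ and zero elsewhere.

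This word arises from $p$ with errors on $J_2$, and from $-p$ with errors on $J_1$. Every decoder errs by at least $\kappa\varepsilon$ in one of the two cases. ∎

**Remark 1.** Let $M=1$ and let the noise be i.i.d. $\mathcal{CN}(0,\sigma_q^2)$, as in [2]. Scale $p$ so that $\sum_{\alpha\notin J}|p(\alpha)|^2=\sigma_q^2$. The two attacks above then give Gaussian observations whose means are $2\sigma_q$ apart. Under one of them, any decoder errs by at least $\kappa\sigma_q/\sqrt N$ with probability above $0.07$.

Conversely, (1) holds with $\varepsilon=10\sigma_q$ with probability at least $0.99$. At this confidence level, Gaussian noise therefore changes the amplification by at most a factor $O(\sqrt N)$.

### B. Three Lemmas

For real $b\in[m,\mu]$, let $E(b)$ be (3) with $n$ replaced by $b$. Put

$$\phi=\frac{\pi m}{2\mu},\qquad\theta=\frac{\pi b}{2\mu},\qquad h(b)=\operatorname{artanh}\frac{\sin\phi}{\sin\theta}\quad(b>m).$$

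Set $h=h(n)$ and $a=\sinh h$. Since $\tanh h\ge\sin\phi$, we have $a\ge\tan\phi$. Define the non-increasing function

$$G(u)=\operatorname{arccosh}\max\{1,a\cot u\},\qquad0<u\le\pi/2.$$

**Lemma 1.**

(i) $E(b)=\int_b^\mu h(x)\,dx$, *and* $\frac m\mu\le h(b)\le\frac\pi2\log\frac b{b-m}$. *In particular,* $h=O(\ell)$.

(ii) $\frac{2\mu}\pi\int_0^\phi G(u)\,du=E+nh$.

(iii) $G(u)\ge\log\frac a{u\cosh h}$ *for all $u$, and* $G(u)\le\log\frac{2a}u$ *for $u\le\phi$.*

*Proof.* (i) By symmetry, $E(\mu)=0$. Differentiation gives

$$-E'(b)=\frac12\log\frac{\tan\frac{\theta+\phi}2}{\tan\frac{\theta-\phi}2}=h(b).$$

Next, $h(b)\ge\sin\phi\ge m/\mu$. For $x=m/b$, the ratio $\sin(x\theta)/\sin\theta$ increases with $\theta$ on $(0,\pi/2]$. Therefore

$$h(b)\le\operatorname{artanh}\sin\frac{\pi x}2=\frac\pi2\int_0^x\frac{dy}{\cos(\pi y/2)}\le\frac\pi2\int_0^x\frac{dy}{1-y}.$$

Finally, $n/(n-m)\le m+1$.

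(ii) For $\sinh s\ge\tan\phi$, let $I(s)=\int_0^\phi\operatorname{arccosh}(\sinh s\cot u)\,du$. Then

$$I'(s)=\int_0^\phi\frac{\cos u\,du}{\sqrt{\tanh^2s-\sin^2u}}=\arcsin\frac{\sin\phi}{\tanh s}.$$

This equals $\theta$ at $s=h(b)$. So $\frac{2\mu}\pi I(h(b))-b\,h(b)$ has derivative $-h(b)$.

The same differentiation gives $\int_0^{\arctan\sinh s}\operatorname{arccosh}(\sinh s\cot u)\,du=\pi s/2$. Since $\sinh h(\mu)=\tan\phi$, the function $\frac{2\mu}\pi I(h(b))-b\,h(b)$ vanishes at $b=\mu$. By (i), it equals $E(b)$.

(iii) A maximum is at least a weighted mean, so

$$e^{2G(u)}\ge\max\{1,a^2\cot^2u\}\ge\frac{a^2+a^2\cot^2u}{a^2+1}=\frac{a^2}{\cosh^2h\,\sin^2u}.$$

For $u\le\phi$ we have $a\cot u\ge1$, and so $e^{G(u)}\le2a\cot u$. ∎

Let $\eta(z)=i(z+1)/(z-1)$. This map sends the unit disc to the lower half-plane, with $\eta(e^{2iu})=\cot u$ and $\eta(\infty)=i$. Define the Green function

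$$g(z)=\log\Big|a\eta(z)+\sqrt{a^2\eta(z)^2-1}\Big|,$$

with the root chosen so that $g\ge0$. Then $g(e^{\pm2iu})=G(u)$ and $g(\infty)=h$.

For $t\ge0$, put $c_t=e^t/(2a)$. Let $\omega_t$ be the law of the point $w$ defined by

$$\eta(w)=c_t\big(\xi+e^{-2t}\xi^{-1}\big),\qquad\xi\ \text{uniform on }\mathbb T. \tag{5}$$

For $t=0$ the right side is real, so $\omega_0$ is supported on $\mathbb T$.

**Lemma 2.** *If $Q$ is a polynomial with $Q(1)=1$, then for all $t\ge0$,*

$$\int\log|Q|\,d\omega_t=\sum_{Q(\zeta)=0}\big[(g(\zeta)-t)_+-(h-t)_+\big],$$

*where zeros are counted with multiplicity.*

*Proof.* For $x=\eta(\zeta)$, equation (5) gives

$$\eta(w)-x=\frac{c_t(\xi-\xi_+)(\xi-\xi_-)}\xi,\qquad\xi_\pm=e^{-t}\big(ax\pm\sqrt{a^2x^2-1}\big). \tag{6}$$

Here $|\xi_\pm|=e^{-t\pm g(\zeta)}$. By Jensen's formula,

$$\int\log|\eta(w)-\eta(\zeta)|\,d\omega_t(w)=\log c_t+(g(\zeta)-t)_+.$$

Apply this to each factor $\dfrac{w-\zeta}{1-\zeta}=\dfrac{\eta(w)-\eta(\zeta)}{\eta(w)-\eta(\infty)}$ of $Q$. ∎

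**Lemma 3.** *Let $F=1+\sum_js_j/(\eta-x_j)$ be a finite sum with $x_j\in\mathbb R$ and $s_j\in\mathbb C$. For $t\ge0$, put $Y=1+\sum_j|s_j|/(c_t+|x_j|)$. Then*

$$\int\log^+|F|\,d\omega_t\le\log Y+O(1).$$

*Proof.* We have $|\eta|\le2c_t$ on the support of $\omega_t$. So the constant term and the terms with $|x_j|\ge4c_t$ contribute at most $3Y$ to $|F|$. The remaining terms satisfy $\sum|s_j|/c_t\le5Y$.

Put $\Delta(\xi)=\xi-e^{-2t}\xi^{-1}$. On $\mathbb T$ we have $|\operatorname{Im}\xi|\le|\Delta|\le2$. Logarithmic differentiation of (6) gives

$$\frac{c_t\,\Delta(\xi)}{\eta-x}=\frac12\sum_\pm\frac{\xi+\xi_\pm}{\xi-\xi_\pm}.$$

Each fraction on the right is, on $\mathbb T$, the negative or the conjugate of a function analytic in the disc with positive real part and value $1$ at $0$.

Split each $s_j$ into the positive and negative parts of its real and imaginary parts. The remaining terms, multiplied by $\Delta$, then form a sum of at most eight functions. Each has the modulus of an analytic function $H$ with $\operatorname{Re}H>0$ and $0<H(0)\le5Y$.

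For such a function, $|H|^{1/2}\le\sqrt2\operatorname{Re}H^{1/2}$, and so $\int|H|^{1/2}d\lambda\le\sqrt{2H(0)}$. (This is the usual proof of Kolmogorov's inequality [14].) Hence $\int|\Delta F|^{1/2}d\lambda(\xi)=O(Y^{1/2})$.

Since $\int|\Delta|^{-1/2}d\lambda=O(1)$, the Cauchy–Schwarz inequality gives $\int|F|^{1/4}d\omega_t=O(Y^{1/4})$. To finish, use $\log^+|F|\le4\log(1+|F|^{1/4})$ and the concavity of the logarithm. ∎

### C. Proof of Theorem 1

**Step 1: a bound for any centre.** Rotate $Z$ so that a chosen point $z_0$ equals $1$. Suppose that $\deg Q<n$, $Q(1)=1$ and $Q|_S=0$. Lemma 2 with $t=0$ gives $\log\|Q\|_\infty\ge\sum_{\zeta\in S}g(\zeta)-nh$. Since $\|Q\|_\infty\le\sqrt n\|Q\|_2$, every $m$-element set $S\subseteq Z\setminus\{1\}$ satisfies

$$\log\Lambda(Z)\ge\sum_{\zeta\in S}g(\zeta)-nh. \tag{7}$$

**Step 2: the regular polygon.** In non-increasing order, the values of $g$ on $\mathcal U_\mu\setminus\{1\}$ are

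$$g_j=G(\pi\lceil j/2\rceil/\mu),\qquad1\le j\le\mu-1.$$

Note that $m+1\le\mu-1$. Lemma 1(i) and (iii) give

$$g_{m+1}\ge\log(a\mu)-O(\ell). \tag{8}$$

Put $\tilde G(x)=G(\pi x/(2\mu))$ and $k=\min\{m,2\}$. Since $g_j\ge\tilde G(j+1)$, we have $\sum_{j\le m-k}g_j\ge\int_k^m\tilde G$.

Each of the other $k$ terms with $j\le m$ is at least $g_{m+1}$. Also $\int_0^k\tilde G\le k\log(a\mu)+O(1)$ by Lemma 1(iii). Using (8) and Lemma 1(ii), we obtain

$$\sum_{j\le m}g_j\ge\int_0^m\tilde G(x)\,dx-O(\ell)=E+nh-O(\ell). \tag{9}$$

**Step 3: comparison with the polygon.** Let $\Pi(z)=\prod_{\zeta\in Z}(z-\zeta)$. Rotate $Z$ so that $1\in Z$ and $|\Pi'(1)|\le|\Pi'(\zeta)|$ for all $\zeta\in Z$. Let

$$L(w)=\frac{\Pi(w)}{\Pi'(1)(w-1)},\qquad L_0(w)=\frac{w^\mu-1}{\mu(w-1)},\qquad F=\frac{L_0}L.$$

Both $L$ and $L_0$ have degree $\mu-1$ and value $1$ at $1$. By Lemma 2, for every $t\ge0$,

$$\sum_{\zeta\in Z\setminus\{1\}}(g(\zeta)-t)_+=\sum_{j}(g_j-t)_+-\int\log|F|\,d\omega_t. \tag{10}$$

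Let $S$ consist of the $m$ points of $Z\setminus\{1\}$ nearest to $1$, and fix $t=\min_Sg$. Then $\sum_Sg$ equals $mt$ plus the left side of (10). Combining (7), (9) and (10) gives

$$\log\Lambda(Z)\ge E+D(t)-\int\log|F|\,d\omega_t-O(\ell), \tag{11}$$

where

$$D(t)=\sum_{j\le m}(t-g_j)_++\sum_{j>m}(g_j-t)_+.$$

To bound the integral, interpolate $L_0$ on $Z$ and divide by $L$:

$$F(w)=1+\sum_{\zeta\in Z\setminus\{1\}}L_0(\zeta)\,\frac{\Pi'(1)}{\Pi'(\zeta)}\cdot\frac{w-1}{w-\zeta}. \tag{12}$$

For $\zeta=e^{2iu}$ with $0<|u|\le\pi/2$, put $\beta_\zeta=\min\{1,1/(\mu|\sin u|)\}$. Then $|L_0(\zeta)|\le\beta_\zeta$, and our choice of centre gives $|\Pi'(1)/\Pi'(\zeta)|\le1$. Moreover,

$$\frac{w-1}{w-\zeta}=\frac{-2i}{(\zeta-1)(\eta(w)-\cot u)}.$$

So $F$ has the form in Lemma 3, with $x_\zeta=\cot u$ and $|s_\zeta|\le\beta_\zeta/|\sin u|$. It follows that

$$\frac{|s_\zeta|}{c_t+|x_\zeta|}\le\frac{\beta_\zeta}{c_t|\sin u|+|\cos u|}\le\Big(1+\frac\mu{c_t}\Big)\beta_\zeta^2.$$

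For the last inequality, bound the denominator below by $c_t|\sin u|$ if $\mu|\sin u|\ge1$, and by $\min\{c_t,1\}$ otherwise. Lemma 3 now yields

$$\int\log^+|F|\,d\omega_t\le\log\big(1+2a\mu e^{-t}\big)+\log\Big(1+\sum_\zeta\beta_\zeta^2\Big)+O(1). \tag{13}$$

By (8), the first term on the right is at most $(g_{m+1}-t)_++O(\ell)\le D(t)+O(\ell)$. Hence (11) becomes

$$\log\Lambda(Z)\ge E-\log\Big(1+\sum_\zeta\beta_\zeta^2\Big)-O(\ell). \tag{14}$$

**Step 4: two cases.** Suppose first that every closed arc of length $\phi/3$ contains at most $m$ points of $Z$. For each $k\ge0$, at most $2m$ points then have $k\phi/6\le|u|\le(k+1)\phi/6$. For $k\ge1$, these points satisfy $\beta_\zeta\le6/(km)$. So $\sum\beta_\zeta^2=O(m)$, and (14) proves the theorem.

Otherwise, some arc of length $\phi/3$ contains $m+1$ points. Use one of them as the centre in Step 1 and the others as $S$. Since $\phi<\pi/2$, we have $\tan(\phi/6)\le\phi/(2e)$. By Lemma 1(iii), every $\zeta\in S$ satisfies

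$$g(\zeta)\ge\log\big(a\cot(\phi/6)\big)\ge\log\frac{2ea}\phi\ge\frac1\phi\int_0^\phi G(u)\,du.$$

Lemma 1(ii) and (7) then give $\log\Lambda(Z)\ge E$. ∎

### D. Proof of Theorem 2

We use two published results.

*Littlewood's subordination theorem* [14]. Let $v$ be subharmonic in the unit disc, and let $\varpi$ be an analytic self-map of the disc with $\varpi(0)=0$. Then $\int v(\varpi(\rho w))\,d\lambda(w)\le\int v(\rho w)\,d\lambda(w)$ for $0<\rho<1$.

*The Ohsawa–Takegoshi theorem in the plane* [15]. Let $v$ be subharmonic on $\mathbb C$ with $v(0)>-\infty$. There is an entire function $R$ with $R(0)=1$ and

$$\int_{\mathbb C}|R|^2e^{-2v}(1+|z|^2)^{-2}\,dx\,dy\le Ce^{-2v(0)},$$

where $C$ is absolute.

Fix $z_0$ and $S$ as in the definition of $\Lambda(Z)$, and rotate so that $z_0=1$. We construct an admissible polynomial $Q$ of small norm.

**Step 1: reserving part of the degree.** Let $r=\max\{1,\lfloor n/(8m)\rfloor\}$ and $b=n+1-2r$. We claim that

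$$r\ge\frac n{16m},\qquad m\le b<n,\qquad E(b)\le E+O(\ell). \tag{15}$$

The first bound is immediate. If $r=1$, then $b=n-1$, and Lemma 1(i) gives

$$E(b)-E\le\frac\pi2\int_m^{m+1}\log\frac x{x-m}\,dx=O(\ell).$$

If $r\ge2$, then $n\ge16m$, $n-b\le n/(4m)$ and $b-m\ge n/2$. So $h(x)\le\pi m/n$ on $[b,n]$, and $E(b)-E\le\pi/4$. This proves (15).

**Step 2: a density of zeros.** Let $I_\zeta$ be the arc of the balanced partition that contains $\zeta$. Put $\nu_0=\mu\sum_{\zeta\in S}\mathbf 1_{I_\zeta}$ and

$$H(z)=\frac\pi{2\mu}\int\frac{w+z}{w-z}\,\nu_0(w)\,d\lambda(w).$$

Then $H$ maps the disc into the strip $\Omega=\{0<\operatorname{Re}s<\pi/2\}$, and $H(0)=\phi$.

The cosine maps $\Omega$ conformally onto the right half-plane with $[1,\infty)$ removed. Multiplication by any $\chi\in(0,1]$ maps this domain into itself. So $\Phi(s)=\arccos(\chi\cos s)$ is an analytic self-map of $\Omega$.

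Its derivative with respect to $-\log\chi$ is $\cot\Phi$, which has positive real part. Hence $\operatorname{Re}\Phi(s)\ge\operatorname{Re}s$. Take $\chi=\cos\theta/\cos\phi$ with $\theta=\pi b/(2\mu)$, so that $\Phi(\phi)=\theta$.

The function $\Phi\circ H$ has bounded real part and is real at $0$. It therefore has the representation

$$\Phi(H(z))=\frac\pi{2\mu}\int\frac{w+z}{w-z}\,\nu(w)\,d\lambda(w),\qquad\nu_0\le\nu\le\mu,\qquad\int\nu\,d\lambda=b.$$

**Step 3: the potential of this density.** Let $U(z)=\int\log|z-w|\,\nu(w)\,d\lambda(w)$, which is continuous on $\mathbb C$. We claim that

$$U(z)-U(1)\le E(b)+b\log^+|z|\qquad(z\in\mathbb C). \tag{16}$$

In the disc, the angular derivative of $U$ is $\frac\mu\pi\operatorname{Im}\Phi(H)$. The oscillation of a periodic function is at most half its total variation. So the oscillation of $U$ on $|z|=\rho<1$ is at most

$$\mu\int|\operatorname{Im}\Phi(H(\rho w))|\,d\lambda(w).$$

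The function $H_0(z)=\arctan\big(\frac{1+z}{1-z}\tan\phi\big)$ maps the disc conformally onto $\Omega$, with $H_0(0)=\phi$. By subordination, replacing $H$ by $H_0$ can only increase the integral. We may then let $\rho\to1$, since $\Phi\circ H_0$ has bounded real part and so lies in the Hardy space $H^2$.

At $w=e^{\pm2iu}$, direct substitution gives

$$\cos^2\Phi(H_0(w))=X,\qquad X=\frac{\cos^2\theta\,\sin^2u}{\sin^2u-\sin^2\phi}.$$

Thus $\Psi(u,\theta)=|\operatorname{Im}\Phi(H_0(w))|$ equals $\operatorname{arcsinh}\sqrt{-X}$ if $X<0$, equals $\operatorname{arccosh}\sqrt X$ if $X>1$, and vanishes otherwise.

For $u\ne\phi$, this expression is continuous in $\theta$ and vanishes at $\theta=\pi/2$. Its derivative is given by

$$-\partial_\theta\Psi=\frac{\sin u}{\sqrt{\tanh^2h(b)-\sin^2u}}\qquad\text{if }\sin u<\tanh h(b),$$

and is zero if $\sin u>\tanh h(b)$. The integral of $-\partial_\theta\Psi$ over $0<u<\pi/2$ is $h(b)$. By Tonelli's theorem and Lemma 1(i), the oscillation of $U$ on $\mathbb T$ is at most

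$$\frac{2\mu}\pi\int_0^{\pi/2}\Psi(u,\theta)\,du=\int_b^\mu h(x)\,dx=E(b).$$

The maximum principle, applied to $U-b\log^+|z|$ on each side of $\mathbb T$, gives (16).

**Step 4: restoring the prescribed zeros.** For $\zeta\in S$, let

$$d_\zeta(z)=\log|z-\zeta|-\mu\int_{I_\zeta}\log|z-w|\,d\lambda(w),\qquad d=\sum_{\zeta\in S}d_\zeta.$$

Take $z\in\mathbb T$. If $|z-\zeta|\ge4\pi/\mu$, then $|d_\zeta(z)|\le4\pi/(\mu|z-\zeta|)$, because $|w-\zeta|\le2\pi/\mu$ on $I_\zeta$. Otherwise, $d_\zeta(z)=\log(\mu|z-\zeta|)+O(1)$.

Distinct points of $Z$ are at distance at least $2/\mu$. Summing over the $m$ points of $S$ therefore gives $d\le O(\ell)$ on $\mathbb T$ and $d(1)\ge-O(\ell)$. The function $d$ is harmonic off $\mathbb T$, including at infinity, so the upper bound holds on all of $\mathbb C$.

Now consider

$$v(z)=U(z)+d(z)=\sum_{\zeta\in S}\log|z-\zeta|+\int\log|z-w|\,(\nu-\nu_0)(w)\,d\lambda(w).$$

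It is subharmonic because $\nu\ge\nu_0$. By (15) and (16),

$$v(z)-v(1)\le E+O(\ell)+b\log^+|z|. \tag{17}$$

**Step 5: the polynomial.** Apply the Ohsawa–Takegoshi theorem in the variable $r(z-1)$. It gives an entire function $R$ with $R(1)=1$ and

$$\int_{\mathbb C}\frac{|R|^2e^{-2(v-v(1))}}{(1+r^2|z-1|^2)^2}\,dx\,dy\le\frac C{r^2}. \tag{18}$$

Near $\zeta\in S$, the weight is at least a constant times $|z-\zeta|^{-2}$, which is not integrable. So $R|_S=0$. By (17), the integral $\int_{|z|>1}|R|^2|z|^{-2b-4}\,dx\,dy$ is finite. So $R$ is a polynomial of degree at most $b$.

Let

$$Q(z)=R(z)\Big(\frac{1+z+\dots+z^{r-1}}r\Big)^2.$$

Then $\deg Q\le n-1$, $Q(1)=1$ and $Q|_S=0$. On the disc, the squared factor has modulus at most $5/(1+r^2|z-1|^2)$. Hence (17) and (18) give

$$\frac\pi n\|Q\|_2^2\le\int_{|z|<1}|Q|^2\,dx\,dy\le r^{-2}e^{2E+O(\ell)}.$$

Since $n/r\le16m$, we conclude that $\sqrt n\|Q\|_2\le e^{E+O(\ell)}$. ∎

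### E. Proofs of Corollary 2, Theorem 4 and Corollary 3

**Corollary 2.** The set $\mathcal P$ contains a point of $\mathcal U_N$ together with $m$ of its nearest neighbours. Steps 1 and 2 of Appendix C, with $N$ in place of $\mu$, give $\log\Lambda(\mathcal P)\ge E_N(n,m)-O(\ell)$. Also $\Lambda(\mathcal P)\le\Lambda(\mathcal U_N)$, and Theorem 2 bounds the latter. Now apply Proposition 1. ∎

**Theorem 4.** Constants may now depend on $\delta$. We may assume that $N$ is large, since

$$0\le\log\|T_{\mathcal P}\|_\infty\le N\log2. \tag{19}$$

By Proposition 1 and Theorem 3, it suffices to prove

$$\log\Lambda(\mathcal P)\ge E+c\log\|T_{\mathcal P}\|_\infty-O(\log N). \tag{20}$$

Use Step 3 of Appendix C with $Z=\mathcal P$, and keep its $F$ and $t$. Since $a\le N^{O(1)}$ and $\sum\beta_\zeta^2\le N$, inequality (13) gives

$$\int\log^+|F|\,d\omega_t=O(\log N). \tag{21}$$

With $\theta=\pi n/(2\mu)$, the hypotheses give $\pi\delta/2\le\phi<\theta\le\pi(1-\delta)/2$. Put

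$$t^*=G(\phi)=\operatorname{artanh}\frac{\cos\theta}{\cos\phi}\ge\delta.$$

*Case 1: $|t-t^*|>\delta/2$.* Where $G>0$, we have $|G'|=\coth G/(\sin u\cos u)$. So $|G-t^*|\le\delta/4$ on an interval around $\phi$ whose length depends only on $\delta$.

There are thus $\Omega(N)$ indices $j$ on each side of $m$ with $|g_j-t^*|\le\delta/4$. Hence $D(t)=\Omega(N)$, and (20) follows from (11), (19) and (21).

*Case 2: $|t-t^*|\le\delta/2$.* Here $e^{-2t}\le e^{-\delta}$. Also $c_t$ is bounded above and below by positive constants, since $\frac12\cot\phi\le c_{t^*}\le\cot\phi$.

When $\operatorname{Im}\xi\le-1/2$, the value (5) therefore lies in a fixed compact subset of the lower half-plane. So $\omega_t$ gives mass at least $1/3$ to a disc $|w|\le\rho$, where $\rho<1$ depends only on $\delta$.

All zeros and poles of $F$ lie on $\mathbb T$, so $\log|F|$ is harmonic in the unit disc. By (12), $|F|\le B$ on $|w|\le(1+\rho)/2$, where $B=4\mu/(1-\rho)$. Harnack's inequality for $\log(B/|F|)$ gives

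$$\log|F(w)|\le\log B-c\log\frac B{|F(0)|}\qquad(|w|\le\rho). \tag{22}$$

Since $\Pi\,T_{\mathcal P}=z^N-1$, we have $|\Pi'(\alpha)|\,|T_{\mathcal P}(\alpha)|=N$ on $\mathcal P$. Our choice of centre therefore gives

$$\frac1{|F(0)|}=\frac\mu{|\Pi'(1)|}=\frac\mu N\max_{\mathcal U_N}|T_{\mathcal P}|\ge\delta\|T_{\mathcal P}\|_2\ge\frac\delta{\sqrt N}\|T_{\mathcal P}\|_\infty.$$

Use (22) on the disc $|w|\le\rho$ and (21) outside it. This gives

$$\int\log|F|\,d\omega_t\le O(\log N)-\frac c3\log\|T_{\mathcal P}\|_\infty.$$

Now (20) follows from (11). ∎

**Corollary 3.** The function $\log\|T_{\mathcal P}\|_\infty-\log|T_{\mathcal P}|$ is nonnegative on $\mathbb T$ and has mean $\log\|T_{\mathcal P}\|_\infty$. Its first Fourier coefficient has modulus $\frac12|\sum_{\alpha\notin\mathcal P}\alpha|$. Hence

$$\log\|T_{\mathcal P}\|_\infty\ge\frac12\Big|\sum_{\alpha\notin\mathcal P}\operatorname{Re}\alpha\Big|.$$

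This sum consists of $\tau$ bounded numbers sampled without replacement. It has mean zero and variance $\tau\mu/(2(N-1))\ge\delta^2N/2$. By the central limit theorem for finite populations [16], it is asymptotically standard normal after division by its standard deviation.

For small enough $c'>0$ and large $N$, its modulus thus exceeds $c'\sqrt N$ with probability at least $1-\delta'$. Theorem 4 completes the proof. ∎
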